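# NECESSARY AND SUFFICIENT CONDITIONS FOR THE POINTWISE CONSISTENCY OF AUTOMATIC KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

An arbitrary density $f$ on $R^d$ is estimated by the kernel method, with a smoothing factor $h_n$ that may depend on the data but not on the point of estimation. The kernel is a bounded, almost everywhere continuous density with an integrable radial majorant. Let $m_k$ be the least value of $nh_n^d$ for $2^k\le n<2^{k+1}$. We show that with probability one, for all sequences $h_n$ at once, the estimate converges to $f$ almost everywhere if and only if $h_n\to0$ and $\sum_k\exp(-tm_k)<\infty$ for every $t>0$. When $h_n\to0$ and the series converges for some $t$, we find all limit points of the estimate at almost every $x$. Convergence in probability and complete convergence are characterized as well.

*Key words and phrases.* Density estimation, data-dependent smoothing factor, almost everywhere convergence, large deviations.

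## 1. Introduction

Devroye and Penrod (1984) gave sufficient conditions for the pointwise consistency of kernel estimates with a data-dependent smoothing factor. They proved necessity only for deterministic smoothing factors, under a semimonotonicity assumption in the strong and complete cases. Our aim is to find conditions that are both necessary and sufficient, however the smoothing factor is computed from the data.

Let $X_1,X_2,\dots$ be independent with density $f$ on $R^d$, and put

$$f_{nh}(x)=(nh^d)^{-1}\sum_{i=1}^nK((x-X_i)/h),\qquad f_n=f_{nh_n}.$$

The estimate $f_n$ is *automatic* if $h_n$ is a positive measurable function of $X_1,\dots,X_n$.

**DEFINITION.** A kernel $K$ is *regular* if it is a bounded Borel function, continuous almost everywhere, with $\int K=1$, and $K^*(u)=\sup_{|w|\ge|u|}|K(w)|$ is integrable.

This covers the bounded Riemann integrable densities with compact support used by Devroye and Penrod. It also covers the normal kernel and the usual signed kernels of higher order.

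To a sequence $h_n$ we attach the numbers

$$m_k=\min_{2^k\le n<2^{k+1}}nh_n^d,\qquad \tau=\inf\Big\{t>0:\sum_{k}e^{-tm_k}<\infty\Big\},\tag{1}$$

where $\inf\emptyset=\infty$. We call $[2^k,2^{k+1})$ the $k$th *block*. To the kernel we attach

$$\Lambda(s)=\int(e^{sK(u)}-1)\,du,\qquad I(y,v)=\sup_{s\in R}\,(sy-v\Lambda(s)),\quad v\ge0.$$

**THEOREM 1.** *Let $K$ be regular and let $f$ be any density. There is an event of probability one on which the following hold for every sequence of positive numbers $h_n\to0$.*

A. *If $\tau<\infty$, then for almost all $x$ the sequence $f_n(x)$ is bounded and its set of limit points is $\{y:I(y,f(x))\le\tau\}$.*

B. *If $\tau=\infty$, then for almost all $x$ with $f(x)>0$, zero is a limit point of $f_n(x)$. If also $nh_n^d\to\infty$, so is every positive number.*

The event does not depend on the sequence, so $h_n$ may be chosen after the whole sample has been seen, and $\tau$ may be random. Our main result is the following.

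**THEOREM 2.** *Let $K\ge0$ be regular, let $f$ be any density, and let $f_n$ be an automatic kernel estimate.*

A. *$f_n(x)\to f(x)$ in probability for almost all $x$ if and only if $h_n\to0$ and $nh_n^d\to\infty$ in probability.*

B. *$f_n(x)\to f(x)$ almost surely for almost all $x$ if and only if, almost surely,*

$$h_n\to0\quad\text{and}\quad\sum_ke^{-tm_k}<\infty\ \text{ for all }t>0.\tag{2}$$

*In fact, on one event of probability one, the sequences $h_n$ for which $f_n\to f$ almost everywhere are exactly those satisfying* (2).

C. *Fix $q\ge0$. Then $\sum_nn^qP(|f_n(x)-f(x)|>\varepsilon)<\infty$ for all $\varepsilon>0$ and almost all $x$ if and only if*

$$\sum_nn^q\big[P(h_n>\eta)+E\exp(-tnh_n^d)\big]<\infty\quad\text{for all }\eta,t>0.\tag{3}$$

*The "if" statements also hold for signed regular kernels.*

Theorem 2 of Devroye and Penrod assumes, for strong consistency, that $h_n\to0$ and $nh_n^d/\log\log n\to\infty$ almost surely. This implies (2). Section 2 shows that (2) is strictly weaker, and that it can hold for a random $h_n$ although every deterministic lower bound for $h_n$ violates it.

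Their notion of complete convergence is that of part C for all $q$ at once. For $M>0$,

$$n^{-tM}P(nh_n^d\le M\log n)\le Ee^{-tnh_n^d}\le n^{-tM}+P(nh_n^d\le M\log n).$$

Hence (3) holds for all $q$ exactly when $h_n\to0$ and $nh_n^d/\log n\to\infty$ completely. Their condition for complete convergence is therefore necessary for every automatic estimate.

The $\log\log n$ condition for deterministic smoothing factors goes back to Deheuvels (1974). Later pointwise work on random smoothing factors bounds the error uniformly over a deterministic range of $h$. See Dony and Einmahl (2009) and Varron (2012), and Einmahl and Mason (2005) for the supremum norm. For regular deterministic sequences with $nh_n^d$ of order $\log\log n$, limit sets of Poisson type at a fixed point are due to Kiefer (1972) and Deheuvels and Mason (1990, 1995). Series over dyadic blocks like (2) are familiar from Prokhorov's (1959) strong law.

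Part A is close to known results on $L_1$ consistency; see Devroye (1983), Devroye and Györfi (1985, Chapter 6) and Broniatowski, Deheuvels and Devroye (1989). What we believe to be new is Theorem 1, and parts B and C for data-dependent $h_n$.

The proofs do not fix $x$. They control the Lebesgue measure of the set where the estimate deviates. After discretization there are only $\exp(O(\log^2n))$ relevant histories of the smoothing factor up to time $n$, and for each the required estimate fails with probability at most $\exp(-cn^{1/3})$. All histories can thus be treated together.

Bounded differences were applied to integrals of kernel estimates by Devroye (1991). Varron (2011) studied the spatial distribution of local empirical processes uniformly in $h$. The order of quantifiers in Theorem 1, and the counting of newly covered mass in Lemma 5, have a precedent in the Borel–Cantelli sequences of Boshernitzan and Chaika (2012), who treat shrinking balls around sample points.

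## 2. Applications

**1. Computing $\tau$.** Let $N(m)$ be the number of blocks in which $nh_n^d$ falls to $m$ or below. Since $\sum_ke^{-tm_k}=t\int_0^\infty e^{-tm}N(m)\,dm$ and $N$ is nondecreasing,

$$\tau=\limsup_{m\to\infty}m^{-1}\log N(m).$$

So the series condition in (2) says that $N(m)$ is finite and grows subexponentially. If $nh_n^d/\log\log n\to c\in[0,\infty]$, then $\tau=1/c$.

No rate of growth of $nh_n^d$ is necessary. Put $nh_n^d=i$ at times $n_i\ge i^2$, as sparse as we please, and $nh_n^d=\sqrt n$ otherwise. Then (2) holds.

**2. Scale estimates at the critical order.** Let $h_n=\sigma_n(\log\log n/n)^{1/d}$ for $n\geq3$, where $\sigma_n$ is any statistic converging almost surely to a possibly random $\sigma\in(0,\infty)$. Then $\tau=\sigma^{-d}$. For the uniform kernel on a unit cube, the limit points at almost every $x$ with $f(x)>0$ are the $y\ge0$ satisfying

$$y\log(y/f(x))-y+f(x)\le\sigma^{-d}.$$

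In particular, $\liminf f_n(x)=0$ precisely where $f(x)\le\sigma^{-d}$, up to a null set. For the normal kernel, $I(0,v)=\infty$ when $v>0$, so the lower limit is positive almost everywhere on $\{f>0\}$.

**3. A consistent rule with no consistent deterministic lower bound.** Call $k\ge1$ a record if the first coordinate of $X_{2^k}$ exceeds those of $X_{2^i}$, $1\le i<k$. These events are independent with probabilities $1/k$, and the number $R_k$ of records up to $k$ satisfies $R_k/\log k\to1$ almost surely (Rényi, 1962).

On block $k$ put $nh_n^d=\sqrt{R_k}$ if $k$ is a record, and $nh_n^d=\sqrt n$ otherwise. The records contribute $\sum_ie^{-t\sqrt i}$ to the series in (2). So the estimate is strongly consistent almost everywhere for every $f$.

Now let $h_n'$ be deterministic, with block minima $m_k'$, and suppose that almost surely $h_n'\le h_n$ for all large $n$. The set $S=\{k:m_k'>\sqrt{2\log k}\}$ almost surely contains only finitely many records, so $\sum_{k\in S}1/k<\infty$. It follows that $\sum_{k\notin S}e^{-tm_k'}=\infty$ for every $t$. By Theorem 1B, the estimate with smoothing factor $h_n'$ is inconsistent. No bound that is uniform over a deterministic interval containing $h_n$ can therefore prove the consistency of this rule.

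**4. Dependence on $x$.** The null set of $x$ in Theorem 1 must depend on the sequence. Apply Theorem 1B to $h_n=(i/n)^{1/d}$ for each $i\geq1$. For almost every $x$ with $f(x)>0$, we obtain increasing times $n_i\ge i^2$ at which $|f_{n_ih}(x)|<1/i$ for $h=(i/n_i)^{1/d}$. The sequence built from these times as in Application 1 satisfies (2), but fails at $x$. Thus (2) does not suffice when $h_n$ may depend on $x$.

## 3. Proofs

Throughout, $K$ is regular and $\lambda$ is Lebesgue measure. Positive constants $c,C$ may depend on $f$, $K$ and fixed parameters, but not on the sample size or the smoothing factor.

Let $\mathcal L$ be the class of bounded Borel functions with an integrable radial majorant. Write $L_h(u)=h^{-d}L(u/h)$, and let $f^L_{nh}$ be the estimate with kernel $L$. The function $\Lambda$ is smooth and strictly convex, with

$$\Lambda(0)=0,\qquad \Lambda'(0)=1,\qquad \Lambda'(s)=\int Ke^{sK}.$$

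Put $J(s)=s\Lambda'(s)-\Lambda(s)$, so that $I(v\Lambda'(s),v)=vJ(s)$.

**LEMMA 1.** (Three standard facts.)

(i) *If $L\in\mathcal L$, then $f*L_h(x)\to f(x)\int L$ as $h\downarrow0$ at every Lebesgue point $x$ of $f$.*

(ii) *If a function $F$ of $n$ independent variables changes by at most $b/n$ when one variable is altered, then $P(F-EF\ge u)$ and $P(F-EF\le-u)$ are at most $\exp(-2nu^2/b^2)$, for $u>0$.*

(iii) *A nonnegative supermartingale with $M_0=1$ satisfies $P(\sup_nM_n\ge u)\le1/u$.*

**PROOF.** For (i) see Stein and Weiss (1971, Chapter I, Theorem 1.25). Part (ii) is from McDiarmid (1989), and (iii) is Ville's maximal inequality. ∎

For $0<\delta\le1/2$ let $\Gamma=\{(1+\delta)^i:i\in Z\}$. The letter $g$ always denotes a point of $\Gamma$. Let $g(h)$ be the largest point of $\Gamma$ not exceeding $h$, and put $g_n=g(h_n)$. A pair $(n,g)$ is *admissible* if $n\ge2$ and $n^{-2}\le g\le1$. For each $n$ there are $O(\log n)$ such pairs. Define

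$$W(u)=d\delta|K(u)|+\sup\{|K(w)-K(u)|:|w-u|<\delta|u|\},$$

where the empty supremum is zero.

**LEMMA 2.** (Discretization.) *The function $W$ is in $\mathcal L$ and is bounded uniformly in $\delta$, and $\int W\to0$ as $\delta\downarrow0$. If $g=g(h)$, then $|K_h-K_g|\le W_g$. For $t>0$ and $M\ge1$,*

$$\sum_{g:\,ng^d\ge M}e^{-tng^d}\le C(t,\delta)e^{-tM}.\tag{4}$$

**PROOF.** The supremum and infimum of $K$ over the open ball $\{|w-u|<\delta|u|\}$ are semicontinuous in $u\ne0$, so $W$ is Borel. We have $W(u)\le(d+2)K^*(u/2)$, and $W(u)\to0$ at continuity points of $K$. Dominated convergence gives $\int W\to0$.

For $r=h/g\in[1,1+\delta)$,

$$|r^{-d}K(u/r)-K(u)|\le|K(u/r)-K(u)|+d\delta|K(u)|\le W(u),$$

which is the second assertion. Finally, the successive values of $ng^d$ in (4) are at least $M(1+\delta)^i\ge M+\delta i$, $i\ge0$. ∎

A *parameter list* consists of rationals $\delta\in(0,1/2]$, $s\ne0$, $a$, $t>0$, $\varepsilon>0$ and an integer $j\ge1$. Given such a list, put $L=K+\operatorname{sign}(s)W$ and

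$$A=\{x:|x|\le j,\ a-f*(e^{sL}-1)_g(x)\ge t\text{ for all }g\le1/j\},$$

$$T_{Ng}(x)=\max_{N\le n\le2N}sf^L_{ng}(x),\qquad B_{Ng}=\{x\in A:T_{Ng}(x)\ge a+\varepsilon\}.$$

By Lemma 2,

$$sf_{nh}(x)\le T_{Ng}(x)\quad\text{if }N\le n\le2N\text{ and }g(h)=g.\tag{5}$$

**LEMMA 3.** (Upper bounds.) *Let $g\le1/j$.*

(i) *For $x\in A$, $P(T_{Ng}(x)\ge a)\le e^{-tNg^d}$.*

(ii) *Outside an event of probability at most $\exp(-cN^{1/3})$,*

$$\lambda(B_{Ng})\le\lambda(A)e^{-tNg^d}+N^{-1/3}.\tag{6}$$

(iii) *If $x$ is a Lebesgue point and $a-f(x)\Lambda(s)>t$, then for each small enough $\delta$ we have $x\in A$ for all large $j$.*

**PROOF.** Let $Y_i=sL((x-X_i)/g)$ and $b=f*(e^{sL}-1)_g(x)$. Since $Ee^{Y_i}=1+g^db\le e^{g^db}$, the sequence $\exp(Y_1+\dots+Y_n-ng^db)$ is a supermartingale. If $sf^L_{ng}(x)\ge a$ for some $n\ge N$, then its $n$th term is at least $e^{tNg^d}$. This proves (i).

For (ii), take $\phi$ with Lipschitz constant $1/\varepsilon$ and $1_{[a+\varepsilon,\infty)}\le\phi\le1_{[a,\infty)}$. Put $F=\int_A\phi(T_{Ng}(x))\,dx$. Then $\lambda(B_{Ng})\le F$, and $EF\le\lambda(A)e^{-tNg^d}$ by (i). Replacing $X_i$ by $X_i'$ changes $T_{Ng}(x)$ by at most

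$$|s|N^{-1}\big(|L|_g(x-X_i)+|L|_g(x-X_i')\big).$$

Hence it changes $F$ by at most $2|s|\int|L|/(\varepsilon N)$, whatever the value of $g$. Apply Lemma 1(ii) to the $2N$ variables.

Part (iii) follows from Lemma 1(i), because $\int(e^{sL}-1)\to\Lambda(s)$ as $\delta\downarrow0$. ∎

For the lower bounds define

$$D^y_{ng}(x)=|f_{ng}(x)-y|+f^W_{ng}(x).$$

By Lemma 2, $|f_{nh}(x)-y|\le D^y_{ng}(x)$ when $g(h)=g$.

**LEMMA 4.** (Lower bounds.) *Let $\varepsilon>0$, let $x$ be a Lebesgue point, and put $v=f(x)$.*

(i) *Suppose that $v>0$, $|v\Lambda'(s)-y|<\varepsilon/2$ and $t>vJ(s)$. For each small enough $\delta$ there is $j$ such that*

$$P(D^y_{ng}(x)\le\varepsilon)\ge e^{-tng^d}\quad\text{whenever }g\le1/j,\ ng^d\ge j.\tag{7}$$

(ii) *For every $\delta$ and $M$ there is $j$ such that*

$$P(D^0_{ng}(x)\le\varepsilon)\ge1/j\quad\text{whenever }g\le1/j,\ ng^d\le M.\tag{8}$$

(iii) *For every bounded Borel set $H$ and $u>0$, outside an event of probability at most $e^{-cnu^2}$,*

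$$\lambda\{z\in H:D^y_{ng}(z)<2\varepsilon\}\ge\int_HP(D^y_{ng}(z)\le\varepsilon)\,dz-u.$$

*The constant $c$ does not depend on $H$.*

**PROOF.** (i) We use Cramér's change of measure. Under $Q$, let $X_1,\dots,X_n$ be independent with density $f(z)e^{sK((x-z)/g)}/Z$. By Lemma 1(i), as $g\to0$,

$$Z=1+g^d(v\Lambda(s)+o(1)),\qquad E_Qf_{ng}(x)\to v\Lambda'(s),$$

$$\operatorname{Var}_Qf_{ng}(x)=O(1/(ng^d)),\qquad E_Qf^W_{ng}(x)\to v\int We^{sK}.$$

Take $\delta$ so small that the last limit is below $\varepsilon/16$. Choose $0<\eta<\varepsilon/4$ with $vJ(s)+|s|\eta<t$. By the Chebyshev and Markov inequalities, the event

$$\{|f_{ng}(x)-v\Lambda'(s)|\le\eta,\ f^W_{ng}(x)\le\varepsilon/4\}$$

has $Q$-probability at least $1/2$ when $g$ is small and $ng^d$ is large. On this event $D^y_{ng}(x)\le\varepsilon$, and

$$dP/dQ=Z^n\exp(-sng^df_{ng}(x))\ge\exp\big(-ng^d(vJ(s)+|s|\eta+o(1))\big).$$

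This gives (7).

(ii) Choose $\rho$ with $v\int_{|u|>\rho}(|K|+W)<\varepsilon/4$. The ball of radius $\rho g$ about $x$ has probability $p=O(g^d)$. For small $g$ it contains no sample point with probability $(1-p)^n\ge e^{-2np}$, which is bounded away from zero when $ng^d\le M$. Conditionally on this event, the mean of $D^0_{ng}(x)$ is at most

$$(1-p)^{-1}f*\big((|K|+W)1_{\{|u|>\rho\}}\big)_g(x),$$

which is below $\varepsilon/2$ for small $g$. Markov's inequality gives (8).

(iii) Take $\phi$ with Lipschitz constant $1/\varepsilon$ and $1_{[0,\varepsilon]}\le\phi\le1_{[0,2\varepsilon)}$ on $[0,\infty)$. Altering one observation changes $\int_H\phi(D^y_{ng})$ by at most $2\int(|K|+W)/(\varepsilon n)$. Apply Lemma 1(ii). ∎

The next lemma takes the place of the second Borel–Cantelli lemma, which is unavailable when $h_n$ depends on the sample.

**LEMMA 5.** (Recurrence for all sequences at once.) *Fix $\delta$, $y$, $\varepsilon>0$ and a nonempty bounded Borel set $H$. Put*

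$$p(n,g)=\inf\{P(D^y_{\nu g}(x)\le\varepsilon):x\in H,\ n/2\le\nu\le n\}.$$

*With probability one, the following holds for every sequence $h_n$ and all $n_1<n_2<\cdots$ lying in distinct blocks. If the pairs $(n_i,g_{n_i})$ are admissible and $\sum_ip(n_i,g_{n_i})=\infty$, then*

$$\liminf_i|f_{n_i}(x)-y|\le4\varepsilon\quad\text{for almost all }x\in H.$$

**PROOF.** Let $R=2^b\ge|y|/\varepsilon$, where $b\ge1$ is an integer. For an admissible pair $(n,g)$ put $r=\lfloor n/R\rfloor$. Let $\tilde D_{ng}$ be the statistic $D^y_{n-r,g}$ computed from $X_{r+1},\dots,X_n$. Put

$$V_{ng}(x)=n^{-1}\sum_{i\le r}(|K|+W)_g(x-X_i),\qquad G_{ng}=\{x\in H:\tilde D_{ng}(x)<2\varepsilon,\ V_{ng}(x)\le\varepsilon\}.$$

If $g(h)=g$, then $|f_{nh}-y|\le\tilde D_{ng}+V_{ng}+|y|/R$. Therefore

$$|f_{nh}-y|<4\varepsilon\quad\text{on }G_{ng}.\tag{9}$$

With $C_0=\int(|K|+W)$, every sample satisfies $\int V_{ng}\le C_0/R$, and so

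$$\lambda\{V_{ng}>\varepsilon\}\le C_0/(R\varepsilon).\tag{10}$$

A *chain* is a finite list of admissible pairs $(\ell_1,\gamma_1),\dots,(\ell_k,\gamma_k)$ with $\ell_{i+1}\ge R\ell_i$. For a chain whose last pair is $(n,g)$, define

$$H'=\{x\in H:V_{ng}(x)\le\varepsilon\}\setminus\bigcup_{i<k}G_{\ell_i\gamma_i}.$$

The set $H'$ is determined by $X_1,\dots,X_r$, and $\tilde D_{ng}$ is independent of these variables. Conditioning on them and using Lemma 4(iii), we see that

$$\lambda(H'\cap G_{ng})\ge p(n,g)\lambda(H')-n^{-1/3}\tag{11}$$

outside an event of probability at most $\exp(-cn^{1/3})$.

A chain ending at sample size $n$ has at most $\log_2n$ entries, each with $O(n\log n)$ possible values. There are thus $\exp(O(\log^2n))$ such chains. By the Borel–Cantelli lemma, almost surely, for each $R$ there is $n_0(R)$ such that (11) holds for all chains ending at $n\ge n_0(R)$. We work on this event, which involves no particular sequence $h_n$.

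Take $h_n$ and $n_i$ as in the statement, and suppose that the conclusion fails. Then for some $i_0$ the set

$$H_0=\{x\in H:|f_{n_i}(x)-y|>4\varepsilon\text{ for all }i\ge i_0\}$$

has measure $\alpha>0$. Choose $R=2^b$ as above with $C_0/(R\varepsilon)\le\alpha/2$.

Split the indices $i$ into residue classes modulo $b+1$. Within a class, successive sample sizes have ratio at least $R$. On one class the sum of the $p(n_i,g_{n_i})$ diverges. From this class discard the terms with $i<i_0$ or $n_i<n_0(R)$, and call the remaining pairs $(\ell_k,\gamma_k)$, $k\ge1$.

Each initial segment of this list is a chain. Let $H_k'$ be the set belonging to the segment of length $k$. By (9), $H_0$ misses every $G_{\ell_k\gamma_k}$, so (10) gives $\lambda(H_k')\ge\alpha/2$. The sets $H_k'\cap G_{\ell_k\gamma_k}$ are disjoint subsets of $H$. Hence, by (11),

$$\lambda(H)\ge\sum_k\big(\tfrac12\alpha\,p(\ell_k,\gamma_k)-\ell_k^{-1/3}\big)=\infty,$$

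a contradiction. ∎

**LEMMA 6.** (Small smoothing factors.)

(i) *For $\varepsilon>0$, $\lambda\{|f_{nh}|>\varepsilon\}\to0$ as $nh^d\to0$, uniformly over all samples.*

(ii) *With probability one, for every sequence $h_n$ and all $n_i\to\infty$ with $\sup_in_ih_{n_i}^d<\infty$, we have $\liminf_i|f_{n_i}(x)|=0$ for almost all $x$.*

**PROOF.** Remove the balls of radius $\rho h$ about the sample points and apply Markov's inequality on the rest of the space. This gives

$$\lambda\{|f_{nh}|>\varepsilon\}\le Cn(\rho h)^d+\varepsilon^{-1}\int_{|u|>\rho}|K|$$

for every $\rho>0$, and (i) follows.

For (ii), take $\delta=1/2$ and $y=0$. For rational $\varepsilon$ and integers $M,j$, let $H$ be the set of $x$ with $|x|\le j$ that satisfy (8). Work on the event where Lemma 5 holds for all these sets.

If $\liminf n_ih_{n_i}^d=0$, then by (i) a subsequence of $f_{n_i}$ tends to zero in measure, and a further subsequence does so almost everywhere. Otherwise the pairs $(n_i,g_{n_i})$ are eventually admissible, and we may thin them so that the $n_i$ lie in distinct blocks. For $M\ge\sup n_ih_{n_i}^d$ we have $p(n_i,g_{n_i})\ge1/j$ eventually. Hence $\liminf|f_{n_i}|\le4\varepsilon$ almost everywhere on $H$. As $j$ increases, these sets cover all Lebesgue points, by Lemma 4(ii). Let $\varepsilon\downarrow0$. ∎

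**LEMMA 7.** (Large smoothing factors.) *Let $K\ge0$ and $\eta>0$. There is $\gamma>0$ such that, outside an event of probability at most $4e^{-cn}$, $\int|f_{nh}-f|\ge\gamma$ for all $h\ge\eta$.*

**PROOF.** As in Devroye (1983), we use characteristic functions. Let $\chi$, $\chi_n$ and $\kappa$ be those of $f$, the empirical measure and $K$. Fix $\xi\ne0$ with $\chi(\xi)\ne0$. Since $K$ is a density, $\theta=\sup_{h\ge\eta}|\kappa(h\xi)|<1$. For $h\ge\eta$,

$$\int|f_{nh}-f|\ge|\chi(\xi)-\chi_n(\xi)\kappa(h\xi)|\ge(1-\theta)|\chi(\xi)|-|\chi_n(\xi)-\chi(\xi)|.$$

Apply Lemma 1(ii) to the real and imaginary parts of $\chi_n(\xi)$. ∎

**PROOF OF THEOREM 1.** We work on the intersection of the following countably many events of probability one.

(a) For each parameter list, (6) holds for all admissible $(N,g)$ with $g\le1/j$ and $N$ large. This has probability one by Lemma 3(ii) and the Borel–Cantelli lemma.

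(b) For rational $\delta,y,\varepsilon,t$ and integer $j$, the conclusion of Lemma 5 holds for the set $H$ of all $x$ with $|x|\le j$ that satisfy (7).

(c) The conclusion of Lemma 6(ii) holds.

Now fix any sequence $h_n\to0$.

*Step 1: excluding limit points.* Suppose $\tau<\infty$, so that $m_k\to\infty$. Take a parameter list with $t>(1+\delta)^d\tau$. Choose $t'>\tau$ with $t''=t-(1+\delta)^dt'>0$.

For each value $g$ taken by $g_n$ in block $k$, let $N=N(g)$ be the first $n$ in the block with $g_n=g$. Then $Ng^d\ge(1+\delta)^{-d}m_k$. For large $k$, the pair $(N,g)$ is admissible, $g\le1/j$ and $2^kg^d\ge1$. There are $O(k)$ such values of $g$, and

$$e^{-tNg^d}\le e^{-t'm_k}\exp(-t''2^kg^d).$$

By (5), (6) and (4),

$$\lambda\{x\in A:sf_n(x)\ge a+\varepsilon\text{ for some }n\text{ in block }k\}\le\sum_g\lambda(B_{N(g)g})\le C\big(e^{-t'm_k}+k2^{-k/3}\big).$$

The right side is summable. Hence $\limsup sf_n(x)\le a+\varepsilon$ for almost all $x\in A$.

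Discard the exceptional sets of all these lists. At a remaining Lebesgue point $x$, take rationals $s\ne0$ and $a>f(x)\Lambda(s)+\tau$. By Lemma 3(iii), we can choose $t$, $\delta$ and $j$ with $t>(1+\delta)^d\tau$ and $x\in A$. Therefore

$$\limsup_nsf_n(x)\le f(x)\Lambda(s)+\tau\quad\text{for all rational }s\ne0.$$

So $f_n(x)$ is bounded, and by the continuity of $\Lambda$ each limit point $y$ satisfies $I(y,f(x))\le\tau$.

*Step 2: producing limit points.* Suppose $nh_n^d\to\infty$ and $0<\tau\le\infty$. Let $n_k$ attain the minimum $m_k$ in block $k$. Consider a nonempty set $H$ from (b) with $t<\tau$. For large $k$ the pair $(n_k,g_{n_k})$ is admissible, and (7) gives

$$p(n_k,g_{n_k})\ge\exp(-tn_kg_{n_k}^d)\ge e^{-tm_k}.$$

These terms are not summable, so $\liminf|f_n(x)-y|\le4\varepsilon$ for almost all $x\in H$. Again discard all the exceptional sets.

Let $x$ be a remaining Lebesgue point with $v=f(x)>0$, and let $s$ be any real number with $vJ(s)<\tau$. Given a rational $\varepsilon>0$, choose rationals $t\in(vJ(s),\tau)$ and $y$ with $|y-v\Lambda'(s)|<\varepsilon/2$. By Lemma 4(i), $x$ belongs to one of the corresponding sets $H$. Since $\varepsilon$ is arbitrary,

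$$v\Lambda'(s)\text{ is a limit point of }f_n(x)\text{ whenever }vJ(s)<\tau.\tag{12}$$

*Step 3: part A.* Write $v=f(x)$. If $v=0$ or $\tau=0$, the set $\{y:I(y,v)\le\tau\}$ equals $\{v\}$, and Step 1 suffices. Otherwise $v$ is a limit point, by (12) with $s=0$.

Let $y\ne v$ satisfy $I(y,v)\le\tau$, and let $z$ lie strictly between $v$ and $y$. Since $I(v,v)=0$, convexity gives $I(z,v)<\tau$. Moreover,

$$sz-v\Lambda(s)\le\min\{s(z-v),\ \tau+s(z-y)\}\to-\infty\quad\text{as }|s|\to\infty.$$

The supremum defining $I(z,v)$ is thus attained at some $s$, for which $z=v\Lambda'(s)$ and $vJ(s)<\tau$. By (12), $z$ is a limit point. The set of limit points is closed, so it contains $y$.

*Step 4: part B.* If $nh_n^d$ does not tend to infinity, use (c). Otherwise (12) applies to every $s$. Since $\Lambda'(s)\to\infty$ as $s\to\infty$ and $\lim_{s\to-\infty}\Lambda'(s)\le0$, every positive number is a limit point, and hence so is zero. ∎

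**PROOF OF THEOREM 2.** We begin with a reduction used in parts A and C. Let $x$ be a Lebesgue point, $v=f(x)$, $\varepsilon_0>0$ and $\sigma=\pm1$. Since $\Lambda(s)=s+O(s^2)$, there is a small rational $s$ of sign $\sigma$ with $v\Lambda(s)<sv+|s|\varepsilon_0$. Choose rationals $a$ and $t,\varepsilon>0$ such that

$$v\Lambda(s)+t<a,\qquad a+\varepsilon\le sv+|s|\varepsilon_0.$$

Lemma 3(iii) completes these to a parameter list with $x\in A$. By (5),

$$P(\sigma(f_n(x)-v)>\varepsilon_0)\le P(h_n>1/j)+\pi_n(x),\tag{13}$$

where $\pi_n(x)=P(h_n\le1/j,\ x\in B_{ng_n})$.

*Part B.* Work on the event of Theorem 1. If (2) holds, then $\tau=0$, and $f_n\to f$ almost everywhere.

Conversely, let $K\ge0$. By Lemma 7 and the Borel–Cantelli lemma, we may also assume that for each rational $\eta>0$,

$$\liminf_n\inf_{h\ge\eta}\int|f_{nh}-f|>0.\tag{14}$$

If $f_n\to f$ almost everywhere, Scheffé's theorem gives $\int|f_n-f|\to0$, so $h_n\to0$ by (14). If $\tau$ were positive, Theorem 1 would give a limit point other than $f(x)$ at almost every $x$ with $f(x)>0$. Hence $\tau=0$. This proves the second assertion of B, and the first follows by Fubini's theorem.

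*Part A.* By Lemma 3(i) and (4), for $M\ge1$,

$$\pi_n(x)\le P(ng_n^d<M)+Ce^{-tM}.$$

Since $g_n\ge h_n/2$, sufficiency follows from (13).

For necessity, let $\mu$ be a probability measure equivalent to $\lambda$. By dominated convergence, $f_n\to f$ in $(P\times\mu)$-measure. Every subsequence therefore has a further subsequence along which, almost surely, $f_n\to f$ almost everywhere. Along it, almost surely, $h_n\to0$ by Scheffé's theorem and (14), and $nh_n^d\to\infty$ by Lemma 6(ii). The subsequence criterion for convergence in probability completes the proof.

*Part C, sufficiency.* There are countably many parameter lists. By (13), it is enough to show for each that

$$\sum_nn^q\int_A\pi_n(x)\,dx=\sum_nn^qE\big[\lambda(B_{ng_n})1_{\{h_n\le1/j\}}\big]<\infty.$$

Put $M=(q+2)/t$ and split the expectation into three parts.

Where $ng_n^d\ge M\log n$, Lemma 3(i) and (4) bound the contribution by $Cn^{-q-2}$.

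Where $ng_n^d<1$, we have $\lambda(B_{ng_n})\le e\lambda(A)\exp(-ng_n^d)$.

In the remaining range, $(n,g_n)$ is admissible and $n^{-1/3}\le\exp(-ng_n^d/(3M))$. Outside an event of probability $O(\log n)\exp(-cn^{1/3})$, inequality (6) holds with $N=n$ for all admissible $g\le1/j$.

Altogether the expectation is at most $CE\exp(-cnh_n^d)+Cn^{-q-2}$, and (3) applies.

*Part C, necessity.* Put

$$S(x,\varepsilon)=\sum_nn^qP(|f_n(x)-f(x)|>\varepsilon),\qquad U_n=\lambda\{x\in H:|f_n(x)-f(x)|>\varepsilon\}.$$

If $H$ is bounded and $S(\cdot,\varepsilon)$ is bounded on $H$, then

$$\sum_nn^qEU_n<\infty.\tag{15}$$

We apply this with two choices of $H$ and $\varepsilon$.

First fix $\eta>0$, and take $\gamma$ from Lemma 7. Choose $b$ so that $F=\{x:|x|\le b,\ f(x)\le b\}$ satisfies $\int_{F^c}f<\gamma/8$, and put $\varepsilon=\gamma/(8\lambda(F))$. Since $S(\cdot,\varepsilon)$ is finite almost everywhere, it is bounded on some $H\subset F$ with $\int_{H^c}f\le\gamma/8$. Then

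$$\int|f_n-f|=2\int(f-f_n)^+\le\gamma/2+2bU_n.$$

Lemma 7 and Markov's inequality give $P(h_n>\eta)\le4e^{-cn}+4bEU_n/\gamma$. By (15), the first series in (3) converges.

Next fix $t>0$, and put $M=(q+2)/t$ and $t_1=\min(t,1/(4M))$. Choose $v>0$ such that $\lambda\{|f-v|<\zeta\}>0$ for every $\zeta>0$. Choose $s\ne0$ with $vJ(s)<t_1$, and put

$$y=v\Lambda'(s)\ne v,\qquad\varepsilon=\tfrac14\min(v,|y-v|).$$

Lemma 4(i), with $t_1$ in place of $t$, applies at all Lebesgue points where $f(x)$ is close enough to $v$. By countable subadditivity, there are $\delta,j,j'$ and a bounded Borel set $H$ of positive measure with the following properties. On $H$, $|f-v|<\varepsilon$ and $S(\cdot,\varepsilon)$ is bounded. Also, for $x\in H$ and $g\le1/j'$,

$$P(D^y_{ng}(x)\le\varepsilon)\ge e^{-t_1ng^d}\ \text{ if }ng^d\ge j,\qquad P(D^0_{ng}(x)\le\varepsilon)\ge1/j'\ \text{ if }ng^d<j.$$

On $H$, each of the inequalities $|f_n-y|<2\varepsilon$ and $|f_n|<2\varepsilon$ implies $|f_n-f|>\varepsilon$.

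Apply Lemma 4(iii) with $u=n^{-1/3}$, for both $y$ and $0$ and for all admissible $g$. The total exceptional probability is $O(\log n)\exp(-cn^{1/3})$. Suppose that we are outside this event, that $n$ is large, and that $nh_n^d\le M\log n$, so that $g_n\le1/j'$. There are three cases.

If $ng_n^d\ge j$, then $\exp(-t_1ng_n^d)\ge n^{-1/4}$, and so

$$U_n\ge\lambda(H)e^{-t_1ng_n^d}-n^{-1/3}\ge\tfrac12\lambda(H)e^{-tnh_n^d}.$$

If $ng_n^d<j$ and $(n,g_n)$ is admissible, then $U_n\ge\lambda(H)/(2j')$.

If $g_n<n^{-2}$, then $nh_n^d\le2^d/n$, and Lemma 6(i) gives $U_n\ge\lambda(H)/2$.

In every case $U_n\ge c\exp(-tnh_n^d)$. On the event $nh_n^d>M\log n$, we have $\exp(-tnh_n^d)\le n^{-q-2}$. Consequently

$$E\exp(-tnh_n^d)\le CEU_n+Cn^{-q-2},$$

and (15) shows that the second series in (3) converges. The sign of $K$ was used only in the proofs of necessity. ∎

## REFERENCES

BOSHERNITZAN, M. and CHAIKA, J. (2012). Borel–Cantelli sequences. *J. Anal. Math.* **117** 321–345.

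BRONIATOWSKI, M., DEHEUVELS, P. and DEVROYE, L. (1989). On the relationship between stability of extreme order statistics and convergence of the maximum likelihood kernel density estimate. *Ann. Statist.* **17** 1070–1086.

DEHEUVELS, P. (1974). Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Ser. A* **278** 1217–1220.

DEHEUVELS, P. and MASON, D. M. (1990). Nonstandard functional laws of the iterated logarithm for tail empirical and quantile processes. *Ann. Probab.* **18** 1693–1722.

DEHEUVELS, P. and MASON, D. M. (1995). Nonstandard local empirical processes indexed by sets. *J. Statist. Plann. Inference* **45** 91–112.

DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 31–44. Kluwer, Dordrecht.

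DEVROYE, L. and GYÖRFI, L. (1985). *Nonparametric Density Estimation: The $L_1$ View.* Wiley, New York.

DEVROYE, L. and PENROD, C. S. (1984). The consistency of automatic kernel density estimates. *Ann. Statist.* **12** 1231–1249.

DONY, J. and EINMAHL, U. (2009). Uniform in bandwidth consistency of kernel regression estimators at a fixed point. *IMS Collections* **5** 308–325.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

KIEFER, J. (1972). Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 227–244.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

PROKHOROV, YU. V. (1959). Some remarks on the strong law of large numbers. *Theory Probab. Appl.* **4** 204–208.

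RÉNYI, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* **8** 7–13.

STEIN, E. M. and WEISS, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton Univ. Press.

VARRON, D. (2011). The almost sure behavior of certain spatial repartitions of local empirical processes indexed by functions. arXiv:1106.0192.

VARRON, D. (2012). Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.
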